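# Learning DNF under Every Product Distribution Using Adaptive Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Furst, Jackson, Kearns, Mansour and Rudich showed that DNF expressions are weakly learnable in polynomial time with membership queries under the uniform distribution. Later work achieved strong learning, and extended it to product distributions whose biases are bounded away from 0 and 1 by a constant.

We remove the condition on the biases. One algorithm, whose running time is a fixed polynomial, strongly learns DNF under *every* product distribution. It is not told the distribution, and its membership queries are non-adaptive. The result extends to any given hidden Markov source with polynomially many states, again with no lower bound on any probability.

Under all of these distributions the algorithm also learns polynomial-weight majorities of arbitrary threshold gates, including intersections of polynomially many halfspaces, and it agnostically learns halfspaces and decision trees. To our knowledge, the results for halfspaces are new even under the uniform distribution.

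All of the results come from one change to the Kushilevitz–Mansour algorithm: the Fourier basis is replaced by a basis computed from the target, one variable at a time.

## 1 Introduction and History

The first polynomial-time learning result for unrestricted DNF is due to Blum et al. [6, Theorem 6]. They observed that an $s$-term DNF has a Fourier coefficient of magnitude $\Omega(1/s)$, which the algorithm of Kushilevitz and Mansour [21] (the *KM algorithm*, based on [12]) can locate with membership queries. This gives weak learning under the uniform distribution. Jackson [16] added boosting to obtain strong learning, and faster versions followed [7, 9]. Recently Gheorghiu [11] gave an agnostic learner under the uniform distribution that runs in polynomial time at inverse-polylogarithmic excess error.

The Fourier method extends to product distributions in which every variable equals 1 with probability between $c$ and $1-c$ [16, 18, 10], and to tree-structured Bayesian networks satisfying further boundedness conditions [15]. However, the exponent of the running time grows without bound as $c$ tends to 0. The reason is visible in a single term. If each variable equals 1 with probability $p=1/m$, then $\bar x_1\wedge\cdots\wedge\bar x_m$ holds with constant probability and so cannot be ignored. Yet its coefficients in the biased Fourier basis have total magnitude
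$$\left(1-p+\sqrt{p(1-p)}\right)^m=2^{\Theta(\sqrt m)}.$$
For arbitrary product distributions, the best published bound we know for polynomial-size DNF is quasi-polynomial, even at constant error [5].

We prove that DNF is strongly learnable with membership queries in polynomial time under every product distribution, with a polynomial that does not depend on the distribution (Theorem 7). The same holds for any given distribution generated from left to right with polynomially many hidden states.

Blum et al. also weakly learned majorities of polynomially many parities [6, Theorem 11], and Jackson learned this class strongly [16]. We allow the parities to be replaced by any mixture of conjunctions, symmetric gates and threshold gates with arbitrary weights. In particular, we learn intersections of $k$ halfspaces in time polynomial in $n$, $k$ and $1/\epsilon$. The earlier bounds we know are $(nk/\epsilon)^{O(k)}$ with queries [14], and $n^{O(\log k)}$ at constant error under the uniform and Gaussian distributions [19, 20].

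Two further consequences follow. The first is agnostic learning of halfspaces and decision trees in time polynomial in all parameters. For trees this was known under the uniform distribution [13] and bounded product distributions [18]. The second is learning unions of axis-parallel boxes in $\mathbf R^n$ under every product distribution. Earlier polynomial-time algorithms limited the number of boxes, their overlap, or the number of coordinates each may constrain [16, 4, 2].

The KM algorithm passes through the variables in order, keeping a short list of parities of the variables seen so far. We keep instead a low-dimensional *space* of functions of those variables, chosen by an eigenvalue computation. A sweep of this kind underlies the tensor-train decomposition [23] and the tomography of matrix product states [8]. The closest precedent is the improper agnostic learner of Bakshi et al. [3], which applies such a sweep to copies of an arbitrary quantum state. Our contribution is to carry out the sweep with classical membership queries, and to show that it detects every function that is a small combination of rectangles across each cut of the variable order.

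The functions found by the sweep are multiplicity automata. These were used in [4] to learn disjoint DNF exactly, but that method needs the target itself to have low rank, and ours does not. Bounding the loss of correlation with an unknown function one step at a time is also central to [11].

## 2 Definitions and Notation

### 2.1 Learning Using Membership Queries

The input space is $\Sigma^n$, where $\Sigma$ is an alphabet of size $q\ge2$. Larger alphabets will be useful even for targets on $\{0,1\}^n$. Boolean functions take values in $\{+1,-1\}$, with $+1$ meaning true, and $\mathrm{sign}(0)=+1$. Logarithms are base 2.

A *membership query* returns the value of the target $f$ at a chosen input. Queries are *non-adaptive* if they can all be chosen before any value of $f$ is seen. As in [6], a hypothesis $H$ may be randomized, and it must be evaluable in polynomial time. Its error under a distribution $D$ is
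$$\mathrm{err}_D(H)=\Pr_{x\sim D}[H(x)\neq f(x)],$$
where the probability includes the coins of $H$.

Expectations with no stated distribution are uniform. We write $\langle F,G\rangle=\mathbf E[FG]$ and $\|F\|=\sqrt{\langle F,F\rangle}$. The space of real functions on $\Sigma^j$ with this inner product is denoted $L_j$. Thus $L_0=\mathbf R$ and $L_n=L_j\otimes L_{n-j}$.

### 2.2 Product Distributions and Sources

**Definition 1** *An* $r$-state source *on $\Sigma^n$ starts in a fixed state $h_0\in\{1,\dots,r\}$. At step $j=1,\dots,n$ it draws a symbol and a new state $(x_j,h_j)$ from a distribution $M_j(\cdot,\cdot\mid h_{j-1})$. Its output is $x_1\cdots x_n$. The source is* given *if the learner receives the tables $M_j$.*

The one-state sources are exactly the product distributions. A mixture of $r$ product distributions is an $r$-state source, and a Markov chain on $\Sigma$ is a $q$-state source. The uniform distribution on the binary strings of a fixed Hamming weight needs at most $n+1$ states. Table entries may be zero or arbitrarily small.

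### 2.3 DNF Expressions and Majority Circuits

An $s$-term DNF is an OR of $s$ conjunctions of literals. We write $T_i$ for the $\{0,1\}$-valued indicator of its $i$th term.

A *threshold gate* is true when $\sum_i w_i(x_i)>\theta$, where the functions $w_i:\Sigma\to\mathbf R$ and the number $\theta$ are arbitrary. Over $\{0,1\}^n$ these are the halfspaces. A *symmetric gate* is a boolean function of the number of true literals in some set of literals on distinct variables. Conjunctions, parities and counting gates of any modulus are symmetric.

A *majority of weight $S$* of boolean gates $g_i$ is a function $\mathrm{sign}(\sum_i a_ig_i)$, where the $a_i$ are integers, $\sum_i|a_i|\le S$, and the sum never vanishes. Constant gates are allowed. An AND or an OR of $k$ gates is a majority of weight $2k-1$.

### 2.4 The Cut Cost

For $1\le j\le n$, write an input as $(u,v)$ with $u\in\Sigma^j$ and $v\in\Sigma^{n-j}$. A *$j$-rectangle* is a function $\alpha(u)\beta(v)$, where $\alpha$ and $\beta$ take values in $[-1,1]$.

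**Definition 2** *For $\phi:\Sigma^n\to\mathbf R$, let $\kappa_j(\phi)$ be the least value of $\sum_i|c_i|$ over all expansions $\phi=\sum_ic_iR_i$ into $j$-rectangles $R_i$. The* cut cost *of $\phi$ is $\kappa(\phi)=\max_j\kappa_j(\phi)$. A boolean function $f$ has* sign cost *at most $K$ if some $\phi$ satisfies $\kappa(\phi)\le K$ and $f(x)\phi(x)\ge1$ for all $x$.*

Each $\kappa_j$ is a standard norm in communication complexity [22]. Different cuts may use different expansions, and the factors $\alpha$ and $\beta$ need not be easy to compute.

## 3 Preliminaries

The cut cost will play the role that the sum of the magnitudes of the Fourier coefficients plays in earlier work. The following elementary bounds show that it is small for many more functions.

**Lemma 1** *The cut cost has the following properties.*

1. *$\kappa(\sum_ic_i\phi_i)\le\sum_i|c_i|\,\kappa(\phi_i)$.*
2. *If $\phi(x)=\prod_i\phi_i(x_i)$ with every $|\phi_i|\le1$, then $\kappa(\phi)\le1$.*
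3. *A symmetric gate has cut cost at most $n+1$.*
4. *A threshold gate has cut cost at most $2\lceil n\log q\rceil+3$.*

**Proof:** The first two parts are immediate from the definition. For the third, fix a cut and split according to the number of true literals in $u$. There are at most $n+1$ cases, and in each the gate depends only on $v$.

For the fourth, fix a cut. The gate is true exactly when $a(u)>b(v)$, for suitable real functions $a$ and $b$. Together these take at most $2q^n$ values. Replacing values by their ranks, we may assume that $a(u)$ and $b(v)$ are $\ell$-bit integers, where $\ell=\lceil n\log q\rceil+1$. Numbering bits from the most significant,
$$\mathbf 1[a>b]=\sum_{i=1}^{\ell}a_i(1-b_i)\prod_{k<i}\frac{1+(-1)^{a_k}(-1)^{b_k}}2 .$$
Expanding the product shows that each summand is an average of rectangles. Hence the gate $2\cdot\mathbf 1[a>b]-1$ has cost at most $2\ell+1$. □(Lemma 1)

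We also use the median-of-means estimator. If a random variable has second moment at most 1, then $O(\eta^{-2}\log(2/\delta))$ independent samples determine its mean to within $\eta$, with probability at least $1-\delta$. The variable need not be bounded.

## 4 Learning Functions of Small Cut Cost

In this section the distribution is uniform on $\Sigma^n$. We state the two results first. One replaces the KM algorithm, and the other turns it into a learner.

**Theorem 2** *(Search) There is a randomized algorithm that takes $\tau,\delta\in(0,1)$ and an oracle for $F:\Sigma^n\to[-1,1]$, and with probability at least $1-\delta$ does one of the following.*

1. *It outputs a function $p$ with $\|p\|=1$ and $\langle F,p\rangle\ge\tau/2$.*
2. *It reports that $F$ is* flat, *and $|\langle F,\phi\rangle|\le2n\tau\,\kappa(\phi)$ holds for every $\phi$.*

*It makes $O(nq^2\tau^{-8}\log(nq/\tau\delta))$ non-adaptive queries. Its running time, and the time to evaluate $p$, are polynomial in $n$, $q$, $1/\tau$ and $\log(1/\delta)$.*

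**Theorem 3** *(Learning) There is a randomized algorithm that takes $K\ge1$ and $\epsilon,\delta\in(0,1)$, and makes non-adaptive membership queries to any boolean $f$. With probability at least $1-\delta$ it outputs a boolean $h$ with both of the following properties.*

1. *If $f$ has sign cost at most $K$, then $\Pr[h\ne f]\le\epsilon$.*
2. *For every boolean $c$ with $\kappa(c)\le K$, we have $\Pr[h\ne f]\le\Pr[c\ne f]+\epsilon$.*

*Its running time is polynomial in $n$, $q$, $K$, $1/\epsilon$ and $\log(1/\delta)$.*

Theorem 2 does not find the function $\phi$ with which $F$ is correlated. It finds some other correlated function, and this is all that learning requires.

**Proof of Theorem 2:** Let $d=\lfloor2/\tau^2\rfloor$. We construct subspaces $W_j\subseteq L_j$ of dimension at most $d$, each with an explicit orthonormal basis, such that
$$W_0=L_0,\qquad W_j\subseteq W_{j-1}\otimes L_1\quad(1\le j\le n).$$

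At stage $j$ we have a basis $\{w_k\}$ of $W_{j-1}$. The functions
$$u\mapsto\sqrt q\;w_k(u_1,\dots,u_{j-1})\,\mathbf 1[u_j=a],\qquad a\in\Sigma,\tag{1}$$
form an orthonormal basis of $W_{j-1}\otimes L_1$. Call them $b_1,\dots,b_m$, where $m\le qd$. For $z\in\mathbf R^m$ write $b_z=\sum_kz_kb_k$. Define the $m\times m$ matrix
$$A_{kl}=\mathbf E\big[b_k(u)\,b_l(u')\,F(u,v)\,F(u',v)\big],\tag{2}$$
where $u,u'\in\Sigma^j$ and $v\in\Sigma^{n-j}$ are independent and uniform. Then
$$z^{\mathsf T}Az=\mathbf E_v\big[\langle b_z,F(\cdot,v)\rangle^2\big].\tag{3}$$
So $A$ is positive semidefinite, and Bessel's inequality gives
$$\mathrm{tr}\,A\le\mathbf E_v\|F(\cdot,v)\|^2\le1.$$

The functions $b_k$ may take exponentially large values. However, $u$ and $u'$ are independent and $|F|\le1$, so the random variable in (2) has second moment at most $\|b_k\|^2\|b_l\|^2=1$. We draw
$$O\big((qd)^2\tau^{-4}\log(nqd/\delta)\big)$$
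fresh triples $(u,u',v)$ and make two queries for each. With probability at least $1-\delta/(2n)$, these determine every entry with $k\le l$ to within $\tau^2/(4qd)$. We thus obtain a symmetric matrix $\tilde A$ within $\tau^2/4$ of $A$ in operator norm. The analysis will use only the weaker bound
$$\|\tilde A-A\|_{\mathrm{op}}\le\tau^2/2.\tag{4}$$

Now take an orthonormal eigenbasis of $\tilde A$, and *keep* the eigenvectors whose eigenvalue is at least $\tau^2$. The functions $b_z$, for the kept vectors $z$, are the basis of $W_j$. If more than $d$ vectors are kept, the algorithm aborts. If none is kept, then $W_j$ and all later spaces are zero.

By (1), the vector of values of the basis of $W_j$ at $u_1\cdots u_j$ is obtained from the corresponding vector for $W_{j-1}$ by a matrix that depends only on $u_j$. Every basis function can therefore be evaluated by at most $n$ matrix-vector products of dimension at most $d$.

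Assume from now on that (4) holds at every stage. We need two facts: few directions are kept, and the discarded ones matter little to any rectangle.

**Lemma 4** *Every kept vector $z$ has $z^{\mathsf T}Az\ge\tau^2/2$, and $\dim W_j\le d$.*

**Proof:** The first claim follows from (4). The kept vectors are orthonormal and $A$ is positive semidefinite, so their values $z^{\mathsf T}Az$ sum to at most $\mathrm{tr}\,A\le1$. □(Lemma 4)

Let $P_j$ be the orthogonal projection of $L_n$ onto $W_j\otimes L_{n-j}$. In particular, $P_0$ is the identity.

**Lemma 5** *For every $\phi$ and every $1\le j\le n$,*
$$|\langle(P_{j-1}-P_j)F,\phi\rangle|\le2\tau\,\kappa_j(\phi).$$

**Proof:** It suffices to prove the bound $2\tau$ for a single $j$-rectangle $\alpha(u)\beta(v)$. Let $\Delta$ be the orthogonal projection of $L_j$ onto the orthogonal complement of $W_j$ inside $W_{j-1}\otimes L_1$. Then $P_{j-1}-P_j=\Delta\otimes I$.

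Write $\Delta\alpha=b_z$. The vector $z$ has length at most $\|\alpha\|\le1$ and lies in the span of the discarded eigenvectors. Hence $z^{\mathsf T}\tilde Az\le\tau^2$, and (4) gives $z^{\mathsf T}Az\le3\tau^2/2$. Since $\Delta$ is self-adjoint, the Cauchy–Schwarz inequality and (3) give
$$|\langle(\Delta\otimes I)F,\alpha\beta\rangle|=\big|\mathbf E_v[\beta(v)\langle b_z,F(\cdot,v)\rangle]\big|\le\sqrt{z^{\mathsf T}Az}\le2\tau .$$
□(Lemma 5)

If $W_n=\{0\}$, the algorithm reports that $F$ is flat. In this case
$$F=\sum_{j=1}^n(P_{j-1}-P_j)F,$$
so Lemma 5 shows that the report is correct.

Otherwise let $w=b_z$ be a basis function of $W_n$. At stage $n$ the string $v$ is empty, so (3) and Lemma 4 give $\langle F,w\rangle^2\ge\tau^2/2$. We estimate $\langle F,w\rangle$ to within $\tau/2$ from fresh uniform points, with failure probability $\delta/2$. This determines its sign, and we output $p=\pm w$ accordingly.

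The total failure probability is at most $\delta$. The number and the distribution of the query points never depend on $F$, so the queries are non-adaptive. □(Theorem 2)

Exact eigenvectors are not needed in this proof. In our applications $q$ is a perfect square, and the whole computation can be kept rational. Compute an eigenbasis of $\tilde A$ to inverse-polynomial accuracy, factor it into plane rotations, and round each rotation to a nearby one with rational entries. This gives an exactly orthogonal rational matrix $O$ and a rational diagonal matrix $\Lambda$ with $\|O\Lambda O^{\mathsf T}-\tilde A\|_{\mathrm{op}}\le\tau^2/4$. The matrix $O\Lambda O^{\mathsf T}$ satisfies (4), and we use it in place of $\tilde A$. The entries of $O$ have length polynomial in $q$ and $1/\tau$, whatever happened at earlier stages.

The next proof uses the clipped iteration of [24, 10]. Part 1 follows the argument of [18, 10] for DNF, and the additional test used for part 2 comes from agnostic boosting [17].

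**Proof of Theorem 3:** Put $\tau=\epsilon/(4nK)$. We maintain a function $g:\Sigma^n\to[-1,1]$, initially zero, and write $h=\mathrm{sign}(g)$. Each round uses fresh queries and has three steps.

1. Estimate $\langle f-g,-h\rangle$ to within $\tau/2$. If the estimate is at least $3\tau/2$, set $p=-h$ and go to step 3.
2. Run the algorithm of Theorem 2 on $F=(f-g)/2$. If it reports that $F$ is flat, halt and output $h$. Otherwise let $p$ be its output.
3. Replace $g$ by $g+\tau p$, clipped pointwise to $[-1,1]$.

We allow $\lfloor\tau^{-2}\rfloor+1$ rounds and divide the failure probability $\delta$ among them. Assume that no estimate or search fails.

Whenever step 3 is reached, $\|p\|=1$ and $\langle f-g,p\rangle\ge\tau$. Clipping cannot increase the distance to $f$, so the new function $g'$ satisfies
$$\|f-g'\|^2\le\|f-g\|^2-2\tau\langle f-g,p\rangle+\tau^2\le\|f-g\|^2-\tau^2 .$$
Initially $\|f-g\|^2=1$, so the algorithm halts within the allowed number of rounds. At that point
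$$\langle f,h\rangle\ge\langle g,h\rangle-2\tau,\qquad |\langle f-g,\phi\rangle|\le4n\tau\,\kappa(\phi)\ \text{ for all }\phi.\tag{5}$$

For part 1, choose $\phi$ with $f\phi\ge1$ and $\kappa(\phi)\le K$. Since $|g|\le1$, we have $f-g=f\cdot|f-g|$. Also $|f-g|\ge1$ wherever $h\ne f$. Therefore
$$\Pr[h\ne f]\le\mathbf E|f-g|\le\mathbf E\big[\,|f-g|\,f\phi\,\big]=\langle f-g,\phi\rangle\le\epsilon .$$

For part 2, note that $\langle g,h\rangle=\mathbf E|g|\ge\langle g,c\rangle$. By (5),
$$\langle f,h\rangle\ge\langle g,c\rangle-2\tau\ge\langle f,c\rangle-\epsilon-2\tau\ge\langle f,c\rangle-2\epsilon .$$
This is the claim, because $\langle f,c\rangle=1-2\Pr[c\ne f]$ for any boolean $c$.

Finally, $g(x)$ is evaluated by performing the recorded updates in order at the single point $x$. This takes polynomial time and no queries. A query to $F$ thus costs one query to $f$ at the same point, and the query points for all rounds can be drawn in advance. □(Theorem 3)

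## 5 Positive Results

### 5.1 Changing the Distribution

To learn under a source, we learn the target as a function of the source's random seed. This substitution need not preserve small DNF size, but it multiplies the cut cost by at most the number of states.

**Theorem 6** *Let $D$ be either a given $r$-state source on $\Sigma^n$, or an unknown product distribution from which the learner can draw unlabeled examples (in which case $r=1$). There is a randomized algorithm that takes $K\ge1$ and $\epsilon,\delta\in(0,1)$, and makes non-adaptive membership queries to any boolean $f$. With probability at least $1-\delta$ it outputs a hypothesis $H$ with both of the following properties.*

1. *If $f$ has sign cost at most $K$, then $\mathrm{err}_D(H)\le\epsilon$.*
2. *For every boolean $c$ with $\kappa(c)\le K$, we have $\mathrm{err}_D(H)\le\mathrm{err}_D(c)+\epsilon$.*

*Its running time is a fixed polynomial in $n$, $q$, $r$, $K$, $1/\epsilon$ and $\log(1/\delta)$.*

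**Proof:** If $D$ is an unknown product distribution, use empirical frequencies to estimate each probability $\Pr_D[x_i=a]$ to within $\epsilon/(8nq)$, with total failure probability $\delta/2$. The product of the empirical marginals is then a given one-state source within total variation distance $\epsilon/8$ of $D$.

In either case we now have a given source. Let $Q$ be the least power of 4 with $Q\ge8nqr/\epsilon$, and write $[Q]=\{1,\dots,Q\}$. Round each distribution $M_j(\cdot,\cdot\mid h)$ to one whose entries are multiples of $1/Q$, changing each entry by at most $1/Q$. Coupling the two sources step by step shows that the output distribution moves by at most $nqr/Q\le\epsilon/8$. The rounded source $D'$ is therefore within $\epsilon/4$ of $D$.

Step $j$ of the rounded source is a deterministic function of the current state and a uniform symbol $y_j\in[Q]$. This defines a polynomial-time map $G:[Q]^n\to\Sigma^n$ that sends the uniform distribution to $D'$. We claim that
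$$\kappa(\phi\circ G)\le r\,\kappa(\phi)\quad\text{for all }\phi.\tag{6}$$
Split the seed at cut $j$ as $(y,y')$. The prefix $y$ determines the first $j$ output symbols $U(y)$ and the state $h_j(y)$. The remaining output is a function $V(h_j(y),y')$. A $j$-rectangle $\alpha\beta$ composed with $G$ therefore equals
$$\sum_{t=1}^r\Big(\mathbf 1[h_j(y)=t]\,\alpha(U(y))\Big)\,\beta(V(t,y')).$$
This is a sum of $r$ rectangles, which proves (6).

Apply Theorem 3 to $f\circ G$ over the alphabet $[Q]$, with parameters $rK$, $\epsilon/2$ and $\delta/2$, and let $h$ be its output. On input $x$, the hypothesis $H$ draws $y$ uniformly from $G^{-1}(x)$ and returns $h(y)$. If $G^{-1}(x)$ is empty it returns $+1$. To draw $y$, we first count by dynamic programming, for each step and state, the seed suffixes that produce the rest of $x$. We then choose $y_1,y_2,\dots$ in proportion to these counts.

When $x\sim D'$, the seed $y$ is uniform and $G(y)=x$. Hence
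$$\mathrm{err}_{D'}(H)=\Pr[h\ne f\circ G].$$
By (6) and Theorem 3, both conclusions hold under $D'$ with $\epsilon/2$ in place of $\epsilon$. Passing from $D'$ to $D$ changes the errors of $H$ and of $c$ by at most $\epsilon/4$ each. □(Theorem 6)

### 5.2 Strongly Learning DNF

We can now prove the main result.

**Theorem 7** *The class of $s$-term DNF formulas is learnable with non-adaptive membership queries under every product distribution on $\{0,1\}^n$. The running time is a fixed polynomial in $n$, $s$, $1/\epsilon$ and $\log(1/\delta)$, and the distribution is accessed only through unlabeled examples. The class is also learnable under every given $r$-state source, in time polynomial in these parameters and $r$.*

**Proof:** Let $\phi=2\sum_{i=1}^sT_i-1$. Then $\phi\ge1$ where $f$ is true and $\phi=-1$ where $f$ is false, so $f\phi\ge1$. By Lemma 1, each term has cut cost at most 1, however many literals it contains. Thus $f$ has sign cost at most $2s+1$, and Theorem 6 applies. □(Theorem 7)

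A term has cut cost at most 1 in every ordering of the variables, so the source may emit the variables in any known order.

The hypothesis is not a DNF, and under the uniform distribution the algorithms of [7, 9] are much faster than ours. Two known results also limit how far Theorem 7 can be extended. Membership queries cannot be replaced by statistical queries, even under the uniform distribution [6, Corollary 14]. If one-way functions exist, an extension to all distributions would imply that DNF is learnable without membership queries [1]. We leave open whether a source with polynomially many states can be handled when its tables are unknown.

### 5.3 Learning Majorities of Threshold Gates

The next theorem extends the results of [6, 16] for majorities of parities, in both the concept class and the distribution.

**Theorem 8** *Majorities of weight $S$ of threshold gates and symmetric gates on $\{0,1\}^n$ are learnable with non-adaptive membership queries under the distributions of Theorem 6. The running time is polynomial in $n$, $S$, $r$, $1/\epsilon$ and $\log(1/\delta)$. In particular, intersections of $k$ halfspaces with arbitrary weights are learnable in time polynomial in $n$, $k$, $r$, $1/\epsilon$ and $\log(1/\delta)$.*

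**Proof:** The sum $\phi=\sum_ia_ig_i$ is a nonzero integer at every input, so $f\phi\ge1$. Lemma 1 gives $\kappa(\phi)\le S(2n+3)$, and Theorem 6 applies. □(Theorem 8)

### 5.4 Agnostic Learning

When the concepts themselves have small cut cost, no assumption on the target is needed.

**Theorem 9** *Let $\mathcal C$ consist of the halfspaces, the symmetric gates, and the decision trees with at most $s$ leaves on $\{0,1\}^n$. Let $D$ be as in Theorem 6 and let $f$ be any boolean function. Using non-adaptive membership queries, one can find with probability at least $1-\delta$ a hypothesis $H$ with*
$$\mathrm{err}_D(H)\le\min_{c\in\mathcal C}\mathrm{err}_D(c)+\epsilon,$$
*in time polynomial in $n$, $s$, $r$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** A decision tree is a signed sum of the indicators of its leaves, each of which is a term. By Lemma 1, every $c\in\mathcal C$ has $\kappa(c)\le\max\{s,2n+3\}$. Now use part 2 of Theorem 6. □(Theorem 9)

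### 5.5 Learning Unions of Boxes and Polytopes

Finally we consider real inputs. A *box* is a product of $n$ intervals, bounded or not. The algorithm below only compares real numbers and copies them into queries, and we count each such operation as one step.

**Theorem 10** *Majorities of weight $S$ of boxes and halfspaces in $\mathbf R^n$ are learnable from unlabeled examples and non-adaptive membership queries under every product distribution $D$ on $\mathbf R^n$. The running time is polynomial in $n$, $S$, $1/\epsilon$ and $1/\delta$. This includes unions of $k$ boxes and intersections of $k$ halfspaces, with $S=2k-1$.*

**Proof:** Draw $q=\lceil12nS/(\epsilon\delta)\rceil$ examples, and let $\Gamma_i$ be the set of their $i$th coordinates. Let $\rho_i(t)$ be the least element of $\Gamma_i$ that is at least $t$, or the largest element if there is none. Put $\rho(x)=(\rho_1(x_1),\dots,\rho_n(x_n))$.

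Fix an interval $I$, and let $x$ be a fresh example. We claim that rounding $x_i$ changes its membership in $I$ with probability at most $3/(q+1)$, over the choice of both $x_i$ and $\Gamma_i$. Consider all $q+1$ values, and round each one using the other $q$. A repeated value does not move. A value that occurs once can change membership only if it is the largest value below $I$, the largest value in $I$, or the largest of all. At most three of the values are affected, and the claim follows by exchangeability.

Now round the coordinates of $x$ one at a time. With the other coordinates fixed, a box or halfspace accepts an interval of values of coordinate $i$. Since $D$ is a product distribution, this interval is independent of $x_i$ and $\Gamma_i$. There are at most $S$ gates of nonzero weight, so
$$\Pr[f(x)\ne f(\rho(x))]\le\frac{3nS}{q+1}\le\frac{\epsilon\delta}4 .$$
By Markov's inequality, with probability at least $1-\delta/2$ the sets $\Gamma_i$ satisfy $\Pr_{x\sim D}[f(x)\ne f(\rho(x))]\le\epsilon/2$.

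Fix such sets. Then $\rho(x)$ has a product distribution on the grid $\Gamma_1\times\cdots\times\Gamma_n$, which we can sample by rounding examples. Index each $\Gamma_i$ by an alphabet of size $q$, with repetitions if necessary. On this grid the indicator of a box is a product of functions of single coordinates, and a halfspace is a threshold gate. By Lemma 1, the restriction of $f$ has sign cost $O(Sn\log q)$.

Apply Theorem 6 with error $\epsilon/2$ and failure probability $\delta/2$ to obtain $H$. The hypothesis $H(\rho(x))$ then has error at most $\epsilon$ under $D$. □(Theorem 10)

## References

[1] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2), 1995.

[2] A. Atıcı and R. Servedio. Learning unions of $\omega(1)$-dimensional rectangles. *Theoretical Computer Science*, 405(3), 2008.

[3] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. In *Proceedings of STOC*, 2025.

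[4] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

[5] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

[6] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*, 1994.

[7] N. Bshouty, J. Jackson, and C. Tamon. More efficient PAC-learning of DNF with membership queries under the uniform distribution. In *Proceedings of COLT*, 1999.

[8] M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 1:149, 2010.

[9] V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. *Journal of Machine Learning Research*, 8:1431–1460, 2007.

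[10] V. Feldman. Learning DNF expressions from Fourier spectrum. In *Proceedings of COLT*, 2012.

[11] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[12] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, 1989.

[13] P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. In *Proceedings of STOC*, 2008.

[14] P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. In *Proceedings of COLT*, 2012.

[15] M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. In *Proceedings of COLT*, 2025.

[16] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55(3), 1997.

[17] A. Kalai and V. Kanade. Potential-based agnostic boosting. In *Proceedings of NIPS*, 2009.

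[18] A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *Proceedings of FOCS*, 2009.

[19] D. Kane. The average sensitivity of an intersection of half spaces. In *Proceedings of STOC*, 2014.

[20] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In *Proceedings of FOCS*, 2008.

[21] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.

[22] T. Lee and A. Shraibman. Lower bounds in communication complexity. *Foundations and Trends in Theoretical Computer Science*, 3(4), 2009.

[23] I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

[24] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of CCC*, 2009.
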